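\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Sspace}{\mathcal{S}}
\newcommand{\Aspace}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ent}{\mathcal{E}}
\newcommand{\EV}{\mathbb{E}}
\newcommand{\NM}{\mathrm{NM}}
\newcommand{\M}{\mathrm{M}}
\newcommand{\D}{\mathrm{D}}

\title{A Short Proof of Non-Markovian Optimality\\ in Maximum State Entropy Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In finite-sample maximum state entropy exploration, an agent is scored by the entropy of the states it visits in one trajectory. \citet{mutti2022} showed that a deterministic non-Markovian policy has zero regret for this objective, and gave a condition under which Markovian policies have positive regret. Their argument uses an extended decision process, a variance decomposition, and two extremal environments. In this paper, we derive both statements from one classical observation, which we prove in full: a policy whose random seed is fixed is deterministic. The proof needs no auxiliary process, no Bellman equation, and no induction. Then, we replace their chain of three reductions for NP-hardness with a single reduction of a few lines. Finally, we show that deciding whether the largest conceivable entropy can be attained is PSPACE-complete.
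\end{abstract}

\section{Introduction}
\emph{Maximum State Entropy} (MSE) exploration \citep{hazan2019} asks an agent to spread its visits evenly over a reward-free environment. When the visits are averaged over infinitely many trials before the entropy is taken, Markovian policies are enough. \citet{mutti2022} proposed to take the entropy within a single trial. Their main result is the Non-Markovian Optimality theorem with its Sufficient Condition corollary, which compare the regret of policies with and without memory. They complement it with an NP-hardness theorem.

The original proof of the main result has three stages. It builds a Markov Decision Process (MDP) on histories and invokes the existence of optimal deterministic policies in MDPs \citep{puterman1994}. It then relates optimal Markovian and non-Markovian policies through the law of total variance. Last, it bounds the regret by means of a best-case and a worst-case environment. The later treatments we know of keep dynamic programming on an enlarged state space for the first stage \citep{mutti2023,santos2026}.

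However, none of these stages is needed. Think of a randomized policy as a program that reads a random seed. Once the seed is fixed, the program is a deterministic policy, so the value of the randomized policy is an average of deterministic values. An average cannot exceed its largest term, which gives the theorem. It is strictly smaller as soon as a smaller term has positive weight, which gives the corollary. This device goes back to \citet{kuhn1953}, and it is well known for decision processes \citep{feinberg1990,gimbert2009,chatterjee2010}. We claim no novelty for it. Our point is that its finite case has a three-sentence proof and replaces all three stages.

The paper proceeds as follows. After fixing the notation (Section~\ref{sec:prelim}), we prove the main theorem and its corollary in Section~\ref{sec:finite}, without using any outside result. In Section~\ref{sec:complexity}, we prove NP-hardness and state the PSPACE-completeness result. In Section~\ref{sec:example}, we solve a three-state example in which every Markovian policy is strictly sub-optimal. Appendix~\ref{apx:related} covers the related work, and Appendix~\ref{apx:proofs} proves two additions on which the other results do not depend.

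\section{Preliminaries}
\label{sec:prelim}
We write $\Delta(\mathcal X)$ for the distributions on a finite set $\mathcal X$, and $H$ for the Shannon entropy. Logarithms are in base $2$.

\paragraph{Controlled Markov Process}
A Controlled Markov Process (CMP) consists of a finite state space $\Sspace$, an action space $\Aspace=\{1,\dots,A\}$, a transition model $P:\Sspace\times\Aspace\to\Delta(\Sspace)$, and an initial distribution $\mu\in\Delta(\Sspace)$. We fix a horizon $T$. A \emph{history} is a sequence $h_t=(s_0,a_0,\dots,a_{t-1},s_t)$ with $0\le t\le T-1$. It is \emph{complete} if $t=T-1$. We call a complete history a \emph{trajectory} $\tau$, and we write $\tau_j$ for its prefix up to step $j$.

\paragraph{Policies}
A policy $\pi$ assigns a distribution $\pi(\cdot|h_t)\in\Delta(\Aspace)$ to each incomplete history. A history determines its own time step, so the class $\Pi$ of all policies coincides with the non-Markovian class $\Pi_{\NM}$. There are finitely many histories, so the class $\Pi^{\D}_{\NM}$ of deterministic policies is \emph{finite}. A policy is \emph{Markovian}, $\pi\in\Pi_{\M}$, if $\pi(\cdot|h_t)=\pi_t(\cdot|s_t)$ depends only on $t$ and $s_t$. It is \emph{stationary} if it depends only on $s_t$.

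\paragraph{Visitation Frequency and Value}
If $\tau$ visits the state $s$ exactly $n_s$ times, its visitation frequency is $d_\tau(s)=n_s/T$. The expected final entropy of $\pi$ started from $h_t$ is
\begin{equation}
V^\pi(h_t):=\sum_{\tau:\ \tau_t=h_t} H(d_\tau)\prod_{j=t}^{T-2}\pi(a_j|\tau_j)\,P(s_{j+1}|s_j,a_j),
\label{eq:value}
\end{equation}
and the finite-sample MSE objective is $\Ent(\pi):=\sum_{s}\mu(s)V^\pi(s)$.

\section{Finite Samples: Fixing the Seed Is Enough}
\label{sec:finite}
We first recall the performance measure of \citet{mutti2022}.

\begin{definition}[Expected Regret-to-go]
The regret-to-go of $\pi$ at $h_t$ is
\[
\R_{T-t}(\pi,h_t):=\sup_{\pi'\in\Pi}V^{\pi'}(h_t)-V^\pi(h_t).
\]
An action is \emph{optimal} at an incomplete history $h_t$ if some policy with zero regret-to-go at $h_t$ plays it there with probability one.
\end{definition}

Their main result consists of the next two statements.

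\begin{theorem}[Non-Markovian Optimality]
\label{thm:main}
Fix any CMP and any history $h_t$. Some $\pi_{\NM}\in\Pi^{\D}_{\NM}$ satisfies $\R_{T-t}(\pi_{\NM},h_t)=0$, and every $\pi_{\M}\in\Pi_{\M}$ satisfies $\R_{T-t}(\pi_{\M},h_t)\ge0$.
\end{theorem}

\begin{corollary}[Sufficient Condition]
\label{cor:main}
Fix any CMP and any incomplete history $h_t$. If a policy $\pi$ gives positive probability at $h_t$ to an action that is not optimal, then $\R_{T-t}(\pi,h_t)>0$. In particular, if the optimal action at $h_t$ is unique, every Markovian policy that is randomized in $s_t$ at step $t$ has strictly positive regret-to-go at $h_t$.
\end{corollary}

Uniqueness of the optimal action is the standing Assumption~1 of the original regret analysis. We use it only at $h_t$, and the first claim of the corollary covers ties. We also do not require the Markovian policy to be optimal in its class, so the corollary applies to the best stationary policy as well.

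\subsection{Regret Analysis}
Given a policy $\pi$ and a \emph{seed} $u=(u_0,\dots,u_{T-2})\in(0,1]^{T-1}$, define the deterministic policy
\[
\pi^u(h_j):=\min\{a\in\Aspace:\ \pi(1|h_j)+\dots+\pi(a|h_j)\ge u_j\}.
\]

\begin{lemma}[Fixing the Seed]
\label{lem:seed}
If $u$ is uniformly distributed, then $V^\pi(h_t)=\EV_u\big[V^{\pi^u}(h_t)\big]$.
\end{lemma}
\begin{proof}
For a fixed trajectory $\tau$, the event $\pi^u(\tau_j)=a_j$ has probability $\pi(a_j|\tau_j)$ and depends only on $u_j$. These events are therefore independent, and
\[
\EV_u\Big[\prod_{j=t}^{T-2}\pi^u(a_j|\tau_j)\Big]=\prod_{j=t}^{T-2}\pi(a_j|\tau_j).
\]
No other factor in~\eqref{eq:value} depends on the policy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi_{\NM}$ have the largest value at $h_t$ in the finite set $\Pi^{\D}_{\NM}$. Every policy $\pi$ satisfies $V^\pi(h_t)=\EV_u[V^{\pi^u}(h_t)]\le V^{\pi_{\NM}}(h_t)$, so $\pi_{\NM}$ has zero regret-to-go. The regret-to-go of any policy is non-negative by definition.
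\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
By the lemma, $\R_{T-t}(\pi,h_t)=\EV_u[\R_{T-t}(\pi^u,h_t)]$. The quantity being averaged is non-negative, and it is positive whenever the action $\pi^u(h_t)$ is not optimal, which happens with positive probability. For the second claim, a randomized policy gives positive probability to at least two actions, and at most one of them is optimal.
\end{proof}

This completes the proof of the main result. The theorem lets $\pi_{\NM}$ depend on $h_t$, but one policy can serve all histories at once (Appendix~\ref{apx:uniform}).

\paragraph{Dropping the Uniqueness Assumption}
The original corollary supposes that ``any'' optimal Markovian policy is randomized in $s_t$. Without Assumption~1, its status depends on how this word is read. If it means \emph{every} maximizer of $\Ent$ in $\Pi_{\M}$, the corollary holds vacuously. Indeed, $\pi^u$ is Markovian whenever $\pi$ is, so Lemma~\ref{lem:seed} shows that the best deterministic Markovian policy is optimal in $\Pi_{\M}$, a fact also proved by \citet[Proposition~2]{prajapat2024}. If it means \emph{some} maximizer, the assumption cannot simply be dropped: when all actions have the same transitions, every policy has zero regret. Section~\ref{sec:example} gives a condition that does separate $\Pi_{\M}$ from $\Pi_{\NM}$.

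\section{Complexity Analysis}
\label{sec:complexity}
We now turn to the problem
\[
\Psi_0:=\underset{\pi\in\Pi_{\NM}}{\text{maximize}}\ \Ent(\pi),
\]
whose input is a CMP with rational probabilities and a horizon $T$. A solution may be the optimal value, with error less than $1/T$. It may also be an optimal policy, in any form that yields an action of positive probability at a given history in polynomial time. The proof below covers both versions. Our instances have $T\le|\Sspace|$, so the encoding of $T$ does not matter.

We use one property of the entropy. Since $H(d_\tau)=\log T-\frac1T\sum_{s:\,n_s>0} n_s\log n_s$,
\begin{equation}
H(d_\tau)=\log T\ \text{ if $\tau$ repeats no state},\qquad
H(d_\tau)\le\log T-\tfrac2T\ \text{ otherwise}.
\label{eq:repeat}
\end{equation}

\begin{theorem}
\label{thm:np}
The problem $\Psi_0$ is NP-hard, even with deterministic transitions and a fixed initial state.
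\end{theorem}
\begin{proof}
Given a graph on $n$ vertices and a vertex $v$, it is NP-complete to decide whether a Hamiltonian path starts at $v$ \citep[problem GT39]{garey1979}. Take the vertices as both the states and the actions, start at $v$, and set $T=n$. Action $w$ moves the agent from $s$ to $w$ if $sw$ is an edge, and leaves it at $s$ otherwise. The feasible sequences of $n$ states without repetition are exactly the Hamiltonian paths from $v$. By~\eqref{eq:repeat}, the optimal value is $\log n$ if such a path exists, and at most $\log n-2/n$ if not. In the first case, every run of an optimal policy is such a path. Hence either the optimal value or one run of an optimal policy decides the instance.
\end{proof}

\citet{mutti2022} doubted that $\Psi_0$ belongs to NP and left the question open. Combining~\eqref{eq:repeat} with random transitions confirms their doubt, under a standard assumption. The proof is in Appendix~\ref{apx:pspace}.

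\begin{proposition}
\label{prop:pspace}
Deciding whether some policy has $\Ent(\pi)\ge\log T$ is PSPACE-complete, even with three actions. Thus, the threshold version of $\Psi_0$ is not in NP unless $\mathrm{NP}=\mathrm{PSPACE}$.
\end{proposition}

\section{Validation on a Three-State Example}
\label{sec:example}
Suppose that two incomplete histories have the same length and the same last state, but no optimal action in common. A Markovian policy acts identically at both. By Corollary~\ref{cor:main}, \emph{every} Markovian policy then has positive regret-to-go at one of them.

This happens in a corridor with three cells $L,C,R$. The actions \emph{left} and \emph{right} move the agent by one cell, and it stays in place if it hits a wall. Let $T=3$, $\mu(L)=2/3$, and $\mu(R)=1/3$. Walking to the opposite end attains the optimal entropy $\log3$.

Now take $\pi\in\Pi_{\M}$ and let $p=\pi_1(\textit{right}\,|C)$. It avoids repetition with probability at most $p$ from $L$, and at most $1-p$ from $R$. It thus repeats a state with probability at least $(2-p)/3$, and~\eqref{eq:repeat} gives
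\[
\log3-\Ent(\pi)\ \ge\ \frac23\cdot\frac{2-p}{3}\ \ge\ \frac29 .
\]
Moving to $C$ and then \emph{right} attains $2/9$. So the gap between the two classes is exactly $2/9$, and every optimal Markovian policy has $p=1$.

The example also explains why we bypass the variance identity and the regret bounds of \citet{mutti2022} instead of reproving them. Here the optimal action is unique at every incomplete history that can occur. At $h_1=(L,\textit{right},C)$, their identity equates $p(1-p)=0$ with the variance of the indicator that the optimal non-Markovian policy goes \emph{right} at step $1$. That variance is $\frac23\cdot\frac13$. The lower bound they derive from it is then positive, although the regret-to-go at $h_1$ is zero. These two intermediate lemmas therefore fail as stated, while Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold.

\section{Discussion and Conclusion}
The Non-Markovian Optimality theorem and its corollary follow from one averaging identity and a maximum over a finite set. For the existence of $\pi_{\NM}$ alone, the saving is modest, as backward induction is also elementary. The larger saving is that the same identity gives the strict inequality, handles ties, and shows that time-varying Markovian policies gain nothing from randomization. Section~\ref{sec:finite} uses no property of the entropy, so it holds for any real function of the trajectory. The entropy enters the hardness results only through~\eqref{eq:repeat}, which rewards never visiting a state twice.

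\appendix

\section{Related Work}
\label{apx:related}
\citet{mutti2023} extend the single-trial analysis to convex objectives, again through an MDP on histories. \citet{santos2026} treat the discounted case. They build an occupancy MDP, prove it equivalent to the truncated problem, and then appeal to standard MDP theory for deterministic optimality. \citet{poiani2026} use backward induction on histories for the max@$k$ objective. Within the Markovian class, both \citet{prajapat2024} and \citet{poiani2026} observe that deterministic policies suffice.

Lemma~\ref{lem:seed} is the easy direction of the equivalence between behavioral and mixed strategies \citep{kuhn1953}. \citet{feinberg1990} uses such mixtures to remove randomization under general criteria. \citet{gimbert2009} and \citet{chatterjee2010} prove that randomization does not increase the value for arbitrary payoffs over an infinite horizon, and the use of one uniform number per step comes from that line of work. Theorem~\ref{thm:main} could be deduced from these general results, but the finite case needs none of their measure theory.

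On the complexity side, \citet{mutti2022} go from 3SAT to $\Psi_0$ through two problems on partially observable MDPs. \citet{santos2026} give a direct reduction from subset sum. It encodes the instance in a quadratic objective, so it does not cover the entropy. Hamiltonicity is a standard source of hardness for visitation objectives \citep[e.g.,][]{dimitrova2017}. The construction behind Proposition~\ref{prop:pspace} adapts the reduction for the game Geography \citep{schaefer1978}, with chance as the opponent. Related reductions are known for multiple reachability objectives in games \citep{fijalkow2010} and MDPs \citep{randour2014}. \citet{akshay2026} use clause and literal states for a different entropy problem, that of keeping the entropy of the state distribution low. We are not aware of an earlier statement of either of our reductions for the objective $\Ent$.

\section{Missing Proofs}
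\label{apx:proofs}

\subsection{Proofs of Section~\ref{sec:finite}}
\label{apx:uniform}
\begin{proposition}
A single deterministic policy has zero regret-to-go at every history, and hence maximizes $\Ent$.
\end{proposition}
\begin{proof}
Start from any deterministic policy and go through the histories $g$ by increasing length. On $g$ and its extensions, overwrite the policy with the one that Theorem~\ref{thm:main} gives for $g$. The value at $g$ becomes optimal. At a prefix of $g$, the value changes by the gain at $g$ times the probability of reaching $g$, so it does not decrease. The value at any other history already treated is unchanged. Thus every treated history keeps zero regret-to-go.
\end{proof}

\subsection{Proofs of Section~\ref{sec:complexity}}
\label{apx:pspace}
\begin{proof}[Proof of Proposition~\ref{prop:pspace}]
By Lemma~\ref{lem:seed} and~\eqref{eq:repeat}, the answer is yes exactly when some deterministic policy repeats no state on any trajectory of positive probability. This is impossible if $T>|\Sspace|$. Otherwise, it can be checked in polynomial space by a depth-first search of depth $T$ from each state in the support of $\mu$. At each history, the search looks for an action all of whose possible successors succeed.

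For hardness, take a formula $\Phi=Q_1x_1\cdots Q_nx_n\,(C_1\wedge\dots\wedge C_m)$ with $Q_i\in\{\exists,\forall\}$ and three literals per clause. Deciding whether $\Phi$ is true is PSPACE-complete \citep{stockmeyer1973,garey1979}. The CMP has an initial state, one state for each of the $2n$ literals, and one state for each clause. Let $\Aspace=\{1,2,3\}$ and $T=n+3$. The transitions are as follows.
\begin{itemize}
\item From the initial state (if $i=1$), or from a literal of $x_{i-1}$ (if $1<i\le n$), the process moves to $x_i$ or $\neg x_i$. If $Q_i=\forall$, a fair coin decides. If $Q_i=\exists$, action $1$ leads to $x_i$ and the other actions lead to $\neg x_i$.
\item From a literal of $x_n$, the process moves to a uniformly random clause.
\item From a clause, action $k$ leads to its $k$-th literal.
\end{itemize}
Every feasible trajectory visits the initial state, literals $\ell_1,\dots,\ell_n$, a clause $C$, and a literal $\ell$ of $C$. Its first $n+2$ states are distinct. Associate with it the assignment that makes $\ell_1,\dots,\ell_n$ \emph{false}. The last state $\ell$ is then new exactly when $\ell$ is true.

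All outcomes of the coins and all clauses have positive probability. The agent can therefore avoid repetition surely if and only if it can choose each existential variable, knowing the earlier variables, so that every clause has a true literal for all values of the universal variables. This says precisely that $\Phi$ is true. Finally, by adding unused variables we can make $T$ a power of two, so that the threshold $\log T$ is an integer.
\end{proof}

\end{document}
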